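# Necessary and Sufficient Conditions for Pavlovian Pattern Learning by Nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This note determines when Grossberg's networks, in which each of finitely many sampling cells reaches all the sampled cells, learn a fixed spatial pattern. His four sufficient conditions are replaced by one: an explicit cost must be infinite along every path of probability vectors. This condition is always sufficient. It is necessary whenever the pattern is new, that is, not a mixture of the patterns initially present. A formula for the residual memory covers the other initial data. Neither boundedness nor reciprocity is assumed, and the least cost bounds the learning error with constants independent of the number of cells. Higher-order conditioning is described by a graph whose arrows are divergent double integrals. If the graph has no cycle, a new pattern is learned exactly when a chain of arrows joins each sampling cell to the unconditioned stimulus. With two or more sampling cells and cycles allowed, no logical combination of finitely many series tests built from iterated integrals with exponential kernels characterizes learning.

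Abbreviations: CS, conditioned stimulus; UCS, unconditioned stimulus.

## 1. INTRODUCTION

Theorem 1 of Grossberg [1] guarantees perfect learning of a spatial pattern in a bounded network, given enough presentations of each CS, enough presentations of the UCS, and enough joint practice. Strengthened versions were proved in [2]. The joint practice condition is sufficient, but it credits a cell only with what it samples directly from the UCS. We give an exact condition (Theorem 1), put it in closed form when the sampling cells do not condition one another cyclically (Theorem 2), and show that no finite set of tests of Grossberg's type is exact in general (Theorem 3).

The learning errors obey an averaging system with time-dependent weights, so the closest later work concerns consensus. Hajnal's criterion [3] is exact, but is expressed through the transition matrices of the system itself. The criteria known to us in terms of the weights require uniform connectivity [4], reciprocity [5], or absolute probabilities bounded away from zero. In the last case, Bolouki and Malhamé [6] use Sonin's decomposition theorem to show that their necessary flow condition is also sufficient. None of these hypotheses is made here.

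Several ideas are borrowed. The reduction to pattern variables is Grossberg's. The adjoint solutions in Proposition 1 adapt the absolute probabilities of Kolmogorov [7] and Blackwell [8]. Theorem 1 is modeled on Lyons' finite-energy test for reversible chains [9] and on the action functionals of large deviation theory [10]. Theorem 3 uses the classical link between quadratures and solvable groups [11, 12], together with Krener's accessibility theorem [13]. See [14] for a Lie-algebraic study of depth in sequence models.

## 2. HIGHER-ORDER CONDITIONING AND THE SURVIVAL OF OLD MEMORIES

A bell that has been paired with food can itself be used to condition a second stimulus [15]. In a network, one sampling cell performs its pattern on the sampled cells while another learns it there. The second cell needs little or no direct contact with the UCS.

The same mechanism can protect an old pattern. One cell may hand it to a second, be retrained, and then receive it back. We therefore describe the location of an old memory by a probability vector, with one entry for the sampled field and one for each sampling cell. A history of locations is charged for exposure to the UCS and for motion that the network's signals do not account for. All old memories are erased precisely when no history has finite cost.

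If influence among the sampling cells runs in one direction only, they can be examined one at a time. If it runs in a cycle, the outcome can depend on the exact decay rate of a reverberating trace. Theorem 3 exploits this dependence.

## 3. MATHEMATICAL RESULTS

Let $I$ and $J=\{1,\dots,n\}$ be finite and nonempty. The equations of [1] are

$$\dot x_i=Ax_i+\sum_{k\in J}B_kz_{ki}+\theta_iC,\tag{1}$$

$$\dot z_{ji}=D_jz_{ji}+E_jx_i,\tag{2}$$

for $i\in I$, $j\in J$, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. The coefficients may be nonlinear functionals with time lags, and $B_j,E_j,C\ge0$. Put $x=\sum_ix_i$ and $z_j=\sum_iz_{ji}$.

A *run* is a solution on $[0,\infty)$, with nonnegative initial data and $x(0),z_j(0)>0$, along which the coefficients are continuous functions of time. As in [1], all conditions refer to values along the run. The totals $x,z_j$ remain positive, so the patterns $X=(x_i/x)_i$ and $Z_j=(z_{ji}/z_j)_i$ are defined. *Perfect learning* means that they all tend to $\theta$. We call $\theta$ *new* if it lies outside the convex hull of $X(0),Z_1(0),\dots,Z_n(0)$.

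Write

$$f(s,t)=\int_s^tC(v)e^{\int_v^tA}\,dv,\qquad L[\mu,g;s,t]=\int_s^tE_\mu(v)g(v)e^{-\int_s^vD_\mu}\,dv .$$

Theorem 1 of [1] deduces perfect learning from these hypotheses:

(i) boundedness of the system;

(ii) $L[j,x;0,\infty]=\infty$ for all $j$;

(iii) $\int_0^\infty C/x=\infty$;

(iv) for some $\epsilon>0$ and every $i$, with $\mu(t)$ the index of the largest $Z_{ji}(t)$, and again with $\mu(t)$ the index of the smallest, there are times $S_\nu\uparrow\infty$ such that

$$\sum_\nu\frac{L[\mu,f(S_\nu,\cdot);S_\nu,S_{\nu+1}]}{\epsilon+L[\mu,x;S_\nu,S_{\nu+1}]}=\infty .$$

Our results use the rates of performance, input, and sampling,

$$F_j=B_jz_j/x,\qquad G=C/x,\qquad H_j=E_jx/z_j .$$

For each $i$, the quotient rule shows that the errors $u_0=X_i-\theta_i$ and $u_j=Z_{ji}-\theta_i$ satisfy

$$\dot u_0=\sum_{j\in J}F_j(u_j-u_0)-Gu_0,\qquad \dot u_j=H_j(u_0-u_j).\tag{3}$$

Let $U(s,t)$ be the largest component, at time $t\ge s$, of the solution of (3) that equals $\mathbf 1=(1,\dots,1)$ at time $s$. It is the best constant in the inequality $\|u(t)\|_\infty\le U(s,t)\|u(s)\|_\infty$. We say that the run *teaches* if every solution of (3) tends to zero, or equivalently if $U(0,t)\to0$.

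A *path* is a locally absolutely continuous function $p=(p_0,\dots,p_n)$ whose values are probability vectors. Set

$$r_j=\dot p_j+F_jp_0-H_jp_j,\qquad c_j=F_jp_0+H_jp_j .$$

The *cost* of $p$ on an interval is the integral of

$$\Lambda=Gp_0+\sum_{j\in J}\frac{r_j^2}{c_j+|r_j|},$$

where $0/0=0$. Let $W(s,t)$ be the infimum of the costs of paths on $[s,t]$.

### Theorem 1

For every run and all $0\le s\le t$,

$$1-4W(s,t)\le U(s,t)\le e^{-W(s,t)/2}.\tag{4}$$

The run teaches if and only if

(v) no old memory can be kept at finite cost; that is, $\int_0^\infty\Lambda\,dt=\infty$ for every path.

Condition (v) implies perfect learning. If $\theta$ is new, it is also necessary for perfect learning.

The path that stays at cell $j$ costs $\frac12\int H_j$. Since $H_j$ is the logarithmic derivative of $z_j(0)+L[j,x;0,t]$, condition (ii) is just (v) for these $n$ paths.

Because the cost is quadratic in small $r_j$, teaching survives perturbations that need not be integrable. Integrable perturbations are treated in [16]. The distance below is the one in Kakutani's theorem [17].

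**Corollary 1.** Suppose a run teaches, and a second run has rates $\tilde F_j,\tilde G,\tilde H_j$ with $\tilde G\ge\gamma G$ for a constant $\gamma>0$. If every function

$$e_j=\Big(\sqrt{F_j}-\sqrt{\tilde F_j}\Big)^2+\Big(\sqrt{H_j}-\sqrt{\tilde H_j}\Big)^2$$

is integrable on $[0,\infty)$, then the second run teaches.

The next result applies whether or not $\theta$ is new. It uses the adjoint system

$$\dot\psi_0=-A\psi_0-\sum_jE_j\psi_j,\qquad \dot\psi_j=-D_j\psi_j-B_j\psi_0 .\tag{5}$$

**Proposition 1.** For every run there are nonzero, nonnegative solutions $\psi^0,\dots,\psi^n$ of (5) on $[0,\infty)$, depending only on the functions $A,B_j,D_j,E_j$, with the following property. Define

$$P^k_i=\theta_i+\frac{\big[\psi^k_0(x_i-\theta_ix)+\sum_j\psi^k_j(z_{ji}-\theta_iz_j)\big]_{t=0}}{\big[\psi^k_0x+\sum_j\psi^k_jz_j\big]_{t=0}+\int_0^\infty\psi_0^kC\,dt},$$

the fraction being zero if the integral diverges. Then the convex hull of $\theta,X(t),Z_1(t),\dots,Z_n(t)$ decreases to the convex hull of $\theta,P^0,\dots,P^n$. Thus perfect learning occurs if and only if every $P^k=\theta$. The run teaches if and only if all $n+1$ integrals diverge.

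We turn to conditions in closed form. Denote the UCS by $*$, and put $F_*=G$ and $K=G+\sum_jF_j$. For $j\in J$ and $k\in J\cup\{*\}$ with $k\ne j$, let

$$\kappa_j(s)=\int_s^\infty H_j(t)e^{-\int_s^t(K+H_j)}dt\le1,\qquad R_{jk}=\int_0^\infty\kappa_jF_k\,ds .$$

In the original variables,

$$R_{j*}=\int_0^\infty\frac{E_j(t)}{z_j(t)^2}\int_0^tC(s)z_j(s)\,e^{\int_s^t(A+D_j)}\,ds\,dt,$$

and $R_{jk}$ is the same expression with $B_kz_k$ in place of $C$. The *pairing graph* has an arrow $j\to k$ when $R_{jk}=\infty$.

For nonempty $S\subset J$, the *$S$-subsystem* is (3) with $J$ replaced by $S$ and $G$ replaced by $G_S=G+\sum_{k\in J\setminus S}F_k$. It describes $S$ when the other cells already hold $\theta$. It *teaches* if all its solutions tend to zero.

### Theorem 2

A run can teach only if

(vi) every CS is conditioned to some order; that is, the pairing graph contains a directed chain from each $j\in J$ to $*$.

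Suppose that

(vii) conditioning is not circular; that is, the pairing graph has no directed cycle.

Then the run teaches if and only if (vi) holds. Without (vii), the run teaches if and only if the $S$-subsystem teaches for every strongly connected component $S\subset J$ of the graph.

For examples, note that any continuous nonnegative rates are realized, with $x\equiv z_j\equiv1$, by

$$A=-K,\qquad B_j=F_j,\qquad C=G,\qquad E_j=-D_j=H_j .\tag{6}$$

A *pulse* will mean a continuous bump of height at most 1 in one rate, the others being zero. Its *area* is its integral. Take $n=2$, and let trial $\nu$ consist of successive pulses in $G,H_1,F_1,H_2$ with areas $1,1,\nu,1$. Then $R_{2*}\le\sum e^{-\nu}<\infty$, so cell 2 receives only a finite amount of direct training. The graph is $2\to1\to*$, and learning is perfect.

Unlike (vi), condition (v) ranges over infinitely many paths. To see what prevents a simpler answer, define a *practice integral* on $[s,t]$ to be

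$$\int_{s\le t_1\le\dots\le t_d\le t}\ \prod_{l=1}^da_l(t_l)\,\exp\Big(\sum_{l=0}^d\int_{t_l}^{t_{l+1}}b_l\Big)\,dt_1\cdots dt_d .\tag{7}$$

Here $d\ge0$, $t_0=s$, $t_{d+1}=t$, and the $a_l,b_l$ are fixed continuous real functions of the current values of $A,C,x$ and the $B_j,D_j,E_j,z_j$.

A *practice condition* is specified by a finite list $Q[s,t]$ of practice integrals and an arbitrary function $\Gamma$ with values in $[0,\infty)$. It asserts that, for some times $S_\nu\uparrow\infty$,

$$\sum_\nu\Gamma\big(Q[0,S_\nu],\,Q[S_\nu,S_{\nu+1}],\,Q[0,S_{\nu+1}]\big)=\infty .\tag{8}$$

Condition (iii), each instance of (ii), and each statement $R_{jk}=\infty$ have this form, by telescoping. So does each series condition in (iv) when $\mu$ is constant.

### Theorem 3

Let $n\ge2$, let $\theta'\neq\theta$ be a second pattern, and let finitely many practice conditions be given. There are two runs with bounded coefficients, both satisfying (i)–(iii) and starting from $x_i=z_{ji}=\theta'_i$, that satisfy exactly the same ones among the given conditions. Perfect learning occurs in the first run and fails in the second.

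Hence no Boolean combination of finitely many practice conditions characterizes perfect learning of a new pattern. The first run can also be chosen to violate (iv).

All these results extend to the positive path weights $\beta_{ji}$ of [1], where $B_kz_{ki}$ becomes $B_k\beta_{ki}z_{ki}$ in (1) and $E_jx_i$ becomes $E_j\beta_{ji}^{-1}x_i$ in (2). Indeed, the variables $x_i$ and $\beta_{ji}z_{ji}$ then satisfy (1)–(2).

## 4. PROOFS

System (3) and its subsystems have nonnegative off-diagonal coefficients and nonpositive row sums. Their transition matrices are therefore nonnegative, with row sums at most 1, and the usual comparison principle holds. Likewise, (5) preserves nonnegativity backward in time.

If $\psi$ solves (5), put $q_0=\psi_0x$, $q_j=\psi_jz_j$, and $N=\sum_{k=0}^nq_k$. Differentiation gives

$$\dot q_0=Kq_0-\sum_jH_jq_j,\qquad \dot q_j=H_jq_j-F_jq_0,\qquad \dot N=Gq_0=\psi_0C .\tag{9}$$

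Consequently $b=\sum_kq_ku_k$ is constant for every solution $u$ of (3).

Where $\psi$ is nonzero and nonnegative, $p=q/N$ is a path. By (9) it has $r_j=-Gp_0p_j$. The $j$th summand of $\Lambda$ is at most $|r_j|$, so along this path

$$\Lambda\le2Gp_0=2\dot N/N .\tag{10}$$

**Proof of Proposition 1.** Let $\psi^{k,t}$ be the solution of (5) whose value at $t$ is a positive multiple of the $k$th unit vector and whose components sum to 1 at time 0. It is nonnegative on $[0,t]$. Choose $t_\nu\to\infty$ so that $\psi^{k,t_\nu}(0)$ converges for every $k$. Then $\psi^{k,t_\nu}$ converges locally uniformly to a nonzero solution $\psi^k$, nonnegative on $[0,\infty)$. We attach the same superscripts to $N$ and $b$.

Let $u$ be a solution of (3) whose components lie in a finite-dimensional vector space. Let $\mathcal K(t)$ be the convex hull of $0,u_0(t),\dots,u_n(t)$. By the properties of the transition matrices, these compact sets decrease to a set $\mathcal K(\infty)$.

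The point $b^k/N^k(t)$ is a convex combination of the components of $u(t)$. Hence $b^k/N^k(\infty)\in\mathcal K(\infty)$. In the other direction,

$$u_k(t_\nu)=b^{k,t_\nu}/N^{k,t_\nu}(t_\nu).$$

Here $b^{k,t_\nu}\to b^k$, while (9) and Fatou's lemma give $\liminf N^{k,t_\nu}(t_\nu)\ge N^k(\infty)$. So $u_k(t_\nu)$ approaches the segment from $0$ to $b^k/N^k(\infty)$. Therefore

$$\mathcal K(\infty)=\operatorname{conv}\{0,\ b^0/N^0(\infty),\dots,b^n/N^n(\infty)\}.$$

Taking $u=(X-\theta,Z_1-\theta,\dots,Z_n-\theta)$ proves the assertion about the $P^k$. Taking $u(0)=\mathbf 1$ gives

$$\lim_{t\to\infty}U(0,t)=\max_kN^k(0)/N^k(\infty),\tag{11}$$

which proves the last assertion. ∎

**Proof of Theorem 1.** Let $u(s)=\mathbf 1$, and choose $k$ with $u_k(t)=U(s,t)$. For $\psi^{k,t}$, the constancy of $b$ gives $N(s)=N(t)U(s,t)$. By (10), $W(s,t)\le-2\log U(s,t)$. This is the upper bound in (4).

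For the lower bound, put $y_k=1-u_k\in[0,1]$, so that

$$\dot y_0=\sum_jF_j(y_j-y_0)+G(1-y_0),\qquad \dot y_j=H_j(y_0-y_j).$$

Given any path, let $V=\sum_{k=0}^np_k(y_k+y_k^2)$. Write $d_j=y_j-y_0$ and $\Delta_j=(y_j+y_j^2)-(y_0+y_0^2)$. We have

$$(1+2y_0)d_j=\Delta_j-d_j^2,\qquad (1+2y_j)d_j=\Delta_j+d_j^2 .$$

Since $\dot p_0=-\sum_j\dot p_j$, it follows that, almost everywhere,

$$\dot V=\sum_j\big(r_j\Delta_j-c_jd_j^2\big)+Gp_0(1+2y_0)(1-y_0).$$

Now $|\Delta_j|\le3|d_j|$ and $d_j^2\le|d_j|$, so

$$r_j\Delta_j-c_jd_j^2\le4|r_j||d_j|-(c_j+|r_j|)d_j^2\le\frac{4r_j^2}{c_j+|r_j|}.$$

Thus $\dot V\le4\Lambda$. Since $V(s)=0$ and $V(t)\ge\min_ky_k(t)=1-U(s,t)$, the lower bound follows.

Suppose the run teaches. Then $U(s,t)\to0$ for every $s$, and by (4) each path costs at least $1/4$ on every half-line $[s,\infty)$. Its total cost is therefore infinite. If the run does not teach, (11) shows that some $N^k$ is bounded, and (10) gives a path of finite cost.

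Teaching implies perfect learning by (3). If $\theta$ is new, some linear functional is at least 1 on $X(0)-\theta$ and on every $Z_j(0)-\theta$. Applied to the errors, it yields a solution of (3) whose largest component is at least $U(0,t)$. Perfect learning then forces $U(0,t)\to0$. ∎

**Proof of Corollary 1.** Put $g(r,c)=r^2/(c+|r|)$. This function increases with $|r|$, and the Cauchy–Schwarz inequality gives $g(r+r',c+c')\le g(r,c)+g(r',c')$.

Fix a path and omit the index $j$. The definition of $e$ gives

$$(r-\tilde r)^2\le2e(c+\tilde c),\qquad \tilde c\le2c+2e .$$

If $|r|\le e$, then $g(r,c)\le e$. Otherwise $c+2\tilde c+|r|\le5(c+|r|)$, and

$$g(r,c)\le5g(r,c+2\tilde c)\le5g(\tilde r,\tilde c)+5g(r-\tilde r,c+\tilde c)\le5g(\tilde r,\tilde c)+10e .$$

A path of finite cost for the second run would thus have finite cost for the first. ∎

Theorem 2 rests on the following estimate.

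**Lemma 1.** Add a continuous forcing term $h\ge0$ to the first equation of the $S$-subsystem. The solution $\xi$ with $\xi(s)=0$ satisfies

$$\xi_j(t)\le\sum_{l\in S}\int_s^\infty\kappa_lh\qquad(j\in S,\ t\ge s).$$

*Proof.* Let $F_S,H_S$ be the sums of $F_j,H_j$ over $S$, so that $K=F_S+G_S$. Define $w,a\ge0$ by

$$\dot w=h-(K+H_S)w,\qquad \dot a=H_Sw,\qquad w(s)=a(s)=0 .$$

The vector $(a+w,a,\dots,a)$ is a supersolution, because

$$\dot a+\dot w=h-Kw\ge h-F_Sw-G_S(a+w),\qquad \dot a\ge H_jw .$$

Hence $\xi_j\le a(\infty)$. By Tonelli's theorem,

$$a(\infty)=\sum_{l\in S}\int_s^\infty h(v)\int_v^\infty H_l(t)e^{-\int_v^t(K+H_S)}dt\,dv\le\sum_{l\in S}\int_s^\infty\kappa_lh .\qquad∎$$

**Proof of Theorem 2.** A nonnegative solution of (3), restricted to $\{0\}\cup S$, solves the $S$-subsystem with forcing

$$h=\sum_{k\in J\setminus S}F_ku_k\ge0 .\tag{12}$$

By comparison, if the run teaches, so does every subsystem.

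*Necessity of (vi).* Let $S$ be the set of cells with no chain to $*$, and suppose it is nonempty. No arrow leaves $S$, so $\sum_{l\in S}\int_s^\infty\kappa_lG_S\le\frac12$ for some $s$. Let $v$ solve the $S$-subsystem with $v(s)=\mathbf 1$. Then $\mathbf 1-v$ solves it with forcing $G_S$. Lemma 1 gives $v_j\ge\frac12$ on $[s,\infty)$ for $j\in S$. Thus the run does not teach.

*Reduction to components.* Suppose that the subsystem of every component teaches, and let $u(0)=\mathbf 1$ in (3). Order the components so that an arrow leaving one of them ends at $*$ or in an earlier one. Let $S$ be a component, and assume inductively that $u_k\to0$ on all earlier components.

Let $O$ be the set of cells outside $S$ that receive no arrow from $S$. Given $\eta>0$, choose $s$ so that $u_k\le\eta$ on $[s,\infty)$ for $k\in J\setminus(S\cup O)$, and so that

$$\sum_{l\in S}\sum_{k\in O}\int_s^\infty\kappa_lF_k\le\eta .$$

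After time $s$, the forcing (12) is at most $\eta G_S+\sum_{k\in O}F_k$. The constant vector $\eta\mathbf 1$ solves the subsystem with forcing $\eta G_S$. Let $v$ be the unforced solution with $v(s)=\mathbf 1$. Superposition, comparison, and Lemma 1 give $u_j\le v_j+2\eta$ for $j\in S$. Hence $u_j\to0$ on $S$, which completes the induction.

A subsystem that teaches has $\int_0^\infty G_S=\infty$, since $\exp(-\int_0^tG_S)\mathbf 1$ is a subsolution. Thus $\int_0^\infty K=\infty$. The inequality $\dot u_0\le K(\max_{j\in J}u_j-u_0)$ now gives $u_0\to0$.

*The acyclic case.* Under (vi) and (vii), each component is a singleton $S=\{j\}$ with an outgoing arrow, so $\int_0^\infty\kappa_jG_S=\infty$. Let $v$ solve its subsystem with $v(0)=\mathbf 1$, and put $\delta=v_j-v_0$. Then

$$\dot\delta=G_Sv_j-(K+H_j)\delta,\qquad \dot v_j=-H_j\delta,\qquad\delta(0)=0 .$$

So $\delta\ge0$ and $v_j$ is nonincreasing. It follows that

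$$\delta(t)\ge v_j(t)\int_0^tG_S(s)e^{-\int_s^t(K+H_j)}ds .$$

Integrating $\dot v_j/v_j$ gives $v_j(\infty)\le\exp(-\int_0^\infty\kappa_jG_S)=0$. Since $0\le v_0\le v_j$, the subsystem teaches. ∎

For Theorem 3 we use the realization (6). If $n>2$, we always set $F_j=0$ and $H_j=H_1$ for $j>2$, including during pulses.

An *episode* is a continuous function $\zeta=(F_1,F_2,H_2)$ from a compact time interval to $[0,1]^3$ that vanishes at both ends. During an episode $G=H_1=0$, so $u_1$ is constant. When $u_1>0$, the variables $y_k=1-u_k/u_1$, $k=0,2$, obey

$$\dot y=\Pi(\zeta)y,\qquad \Pi(\zeta)=\begin{pmatrix}-F_1-F_2&F_2\\H_2&-H_2\end{pmatrix}.\tag{13}$$

Let $\sigma(\omega)$ be the transition matrix of (13) over the episode $\omega$.

The integral (7) is the value $\phi_d(t)$ for the system

$$\dot\phi_0=b_0\phi_0,\qquad\dot\phi_l=b_l\phi_l+a_l\phi_{l-1},\qquad\phi(s)=(1,0,\dots,0).$$

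Take the direct sum of these systems for all integrals in the given conditions, and for the elapsed time $t-s$. The result is one lower triangular system. Its transition matrix $\rho$ has all these integrals among its entries. During an episode its coefficient matrix is a continuous function $T(\zeta)$.

**Lemma 2.** There are episodes $\omega_0,\omega_0'$ with $\rho(\omega_0)=\rho(\omega_0')$ and $\sigma(\omega_0)\ne\sigma(\omega_0')$.

*Proof.* Let $\mathfrak g$ be the Lie algebra generated by the matrices $Y(\zeta)=T(\zeta)\oplus\Pi(\zeta)$, $\zeta\in[0,1]^3$. Let $\mathcal G$ be the corresponding connected matrix group with its Lie group topology, and put $m=\dim\mathcal G$. The matrix $\rho(\omega)\oplus\sigma(\omega)$ of each episode lies in $\mathcal G$.

In terms of the matrix units, the span of the $\Pi(\zeta)$ contains $\mathbf e_{11}$, $\mathbf e_{12}$, and $\mathbf e_{21}-\mathbf e_{22}$. The bracket of the first and last is $-\mathbf e_{21}$. So $\mathfrak g$ projects onto $\mathfrak{gl}_2(\mathbb R)$ in the second block, and each successive derived algebra of $\mathfrak g$ projects onto $\mathfrak{sl}_2(\mathbb R)$. A sufficiently late one has zero first block, since triangular matrices form a solvable algebra. Hence

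$$0\oplus\mathfrak{sl}_2(\mathbb R)\subset\mathfrak g .$$

We use Krener's theorem [13] in the following form. If smooth vector fields and their brackets span every tangent space of an $m$-dimensional manifold, then, from any starting point, some composition of $m$ of their flows has rank $m$ as a function of the flow times, at some positive values of those times. Apply it to the right-invariant fields $Y(\zeta)$. We obtain $\zeta_1,\dots,\zeta_m$ for which

$$(\tau_1,\dots,\tau_m)\mapsto e^{\tau_mY(\zeta_m)}\cdots e^{\tau_1Y(\zeta_1)}$$

has rank $m$ at a point with all $\tau_l>0$.

To make the rates continuous, join consecutive values in the list $0,\zeta_1,\dots,\zeta_m,0$ by linear ramps of duration $\delta$. This inserts factors that are independent of the $\tau_l$ and tend to the identity of $\mathcal G$ as $\delta\to0$. For small $\delta$ the rank is still $m$. Thus the matrices of episodes contain a nonempty open subset of $\mathcal G$. If $g$ lies in this subset, so does $g\exp(0\oplus\Xi)$ for every sufficiently small nonzero $\Xi\in\mathfrak{sl}_2(\mathbb R)$. These two elements agree in the first block and differ in the second. ∎

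**Proof of Theorem 3.** Let $\ell$ be the number of given conditions.

*Step 1: two episodes with different attenuation.* The vectors $(1,1)$ and $(\frac12,1)$ span the plane. For one of them, say $v$, the vectors $\sigma(\omega_0)v$ and $\sigma(\omega_0')v$ differ in some coordinate. Exchanging the episodes if necessary, call the two values $\lambda$ and $\lambda'$, with $0<\lambda'<\lambda\le1$.

If $v=(\frac12,1)$, precede both episodes by an $F_1$ pulse of area $\log2$, which carries $\mathbf 1$ to $v$. Follow both by the same pulse of large area, in $H_2$ if the chosen coordinate is $y_0$ and in $F_2$ if it is $y_2$. This fixes the chosen coordinate and draws the other toward it. For any $\eta\in(0,1)$ we thus obtain episodes $\omega,\omega'$ with $\rho(\omega)=\rho(\omega')$ and

$$(1-\eta)\lambda\mathbf 1\le\sigma(\omega)\mathbf 1\le(1+\eta)\lambda\mathbf 1,\qquad(1-\eta)\lambda'\mathbf 1\le\sigma(\omega')\mathbf 1\le(1+\eta)\lambda'\mathbf 1 .$$

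They have equal durations, since elapsed time is an entry of $\rho$. Choose $\eta$ so small that

$$\beta:=(1+\eta)^{4\ell+1}\lambda^{2\ell}(\lambda')^{2\ell+1}<\alpha:=(1-\eta)^{4\ell+1}\lambda^{2\ell+1}(\lambda')^{2\ell}<1 .$$

For $\Omega\subset\{1,\dots,4\ell+1\}$, an *$\Omega$-round* is a succession of $4\ell+1$ episodes, with $\omega'$ at the positions in $\Omega$ and $\omega$ at the others. Its matrix satisfies $\sigma\mathbf 1\ge\alpha\mathbf 1$ if $|\Omega|\le2\ell$, and $\sigma\mathbf 1\le\beta\mathbf 1$ otherwise.

*Step 2: a finite family of runs.* Let the sequence $k_\nu$ take each positive integer value $k$ exactly $\lceil\alpha^{-k}\rceil$ times. Then $\sum\alpha^{k_\nu}=\infty$ and $\sum\beta^{k_\nu}<\infty$. Trial $\nu$ of the *$\Omega$-run* consists, in order, of

- pulses in $G,H_2,F_1$ with areas $\log2,\log2,\log4$;
- $k_\nu$ successive $\Omega$-rounds;
- a pulse in $H_1$ with area $\log2$.

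The coefficients are bounded and continuous, and (i)–(iii) hold. With the stated initial data the errors are $(\theta'-\theta)u_k$, where $u(0)=\mathbf 1$. All $u_k$ are positive, and $u_j=u_1$ for $j>2$.

Suppose that $y\in[0,1]^2$ when a trial begins, as is true of the first trial. The first pulse gives $y_0\ge\frac12$, the second gives $y_2\ge\frac14$, and the third divides $y_0$ by 4. So the rounds begin with $\frac18\le y_0\le y_2\le1$. They preserve $0<y_0\le y_2\le1$, by (13) and the identity

$$\dot y_2-\dot y_0=F_1y_0-(F_2+H_2)(y_2-y_0).$$

Let $\gamma_\nu$ be the value of $y_0$ after the rounds. The last pulse moves $u_1$ halfway to $u_0$, and so multiplies it by $1-\gamma_\nu/2$. It preserves $u_1>u_0\ge u_2$. Hence $y\in[0,1]^2$ at the start of the next trial.

Thus $u_1$ is always the largest component, and it tends to zero exactly when $\sum\gamma_\nu=\infty$. By Step 1, $\gamma_\nu\ge\alpha^{k_\nu}/8$ if $|\Omega|\le2\ell$, and $\gamma_\nu\le\beta^{k_\nu}$ otherwise. Therefore

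$$\text{the $\Omega$-run learns perfectly if and only if }|\Omega|\le2\ell .\tag{14}$$

*Step 3: two runs that the conditions do not distinguish.* Choose $\Omega^*$ whose run satisfies as many of the given conditions as possible. For each condition that it satisfies, fix times $S_\nu$ for which (8) holds.

Label the $\nu$th term of (8) by the set of positions, within their rounds, of those copies of $\omega$ or $\omega'$ whose interiors contain $S_\nu$ or $S_{\nu+1}$. A label has at most two elements, and there are finitely many labels. So the terms bearing some one label have a divergent sum. Select such a label for each satisfied condition, and let $\mathcal P$ be the union of the selected labels. Then $|\mathcal P|\le2\ell$.

Let $\Omega$ agree with $\Omega^*$ on $\mathcal P$. Its run is obtained from the $\Omega^*$-run by exchanging some copies of $\omega$ and $\omega'$, which shifts no times. For a term with a selected label, no exchanged episode contains $0$, $S_\nu$, or $S_{\nu+1}$ in its interior. Since $\rho(\omega)=\rho(\omega')$, the three arguments of $\Gamma$ in that term are unchanged. The other terms are nonnegative. Hence the $\Omega$-run satisfies every given condition that the $\Omega^*$-run satisfies. By maximality, it satisfies no others.

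Now take

$$\Omega_1=\Omega^*\cap\mathcal P,\qquad \Omega_2=\Omega^*\cup(\{1,\dots,4\ell+1\}\setminus\mathcal P).$$

Both agree with $\Omega^*$ on $\mathcal P$, and $|\Omega_1|\le2\ell<|\Omega_2|$. By (14), their runs are the required pair.

Finally, in all these runs $u_1>u_2$ after the first trial, and the cells $j>2$ duplicate cell 1. So (iv) reduces to the two practice conditions with $\mu\equiv1$ and $\mu\equiv2$, whose validity does not depend on $\epsilon$. Include these among the given conditions from the outset. The second run violates one of them, by Theorem 1 of [1]. Hence so does the first. ∎
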